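# Noninformative Priors: Weak Informativity Relative to Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and Jang compare two priors through the probability of prior-data conflict, and leave open how this relates to noninformativity. We call a prior noninformative when it is weakly informative relative to every prior, and determine how far this can be achieved. At any one level it can be achieved exactly in every compact model. Across levels there is a sharp limit: a nondecreasing bound $g(\gamma)$ on the probability of conflict at level $\gamma$ is attainable in all compact models if and only if $\int_{\{g<1\}}d\gamma/g(\gamma)\le1$. In regular parametric models of finite volume the obstruction disappears as the sample size grows. Priors that are asymptotically noninformative at all levels then exist, and they all converge to one explicit distribution, which in general is not Jeffreys' prior. We obtain this distribution for logistic regression with an arbitrary design.

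## 1. Introduction

Suppose we have a way of deciding that one prior is less informative than another. We can then ask whether some prior is less informative than all the others and, if so, which one it is.

Evans and Jang (2011b), following Gelman (2006) and Gelman et al. (2008), supplied such a comparison. They regard $\Pi_2$ as weakly informative relative to $\Pi_1$ when data generated under $\Pi_1$ conflict with $\Pi_2$ no more often than with $\Pi_1$. They left two questions open. One is how to choose among the many priors that are weakly informative relative to a given one. The other is how the comparison relates to noninformativity. Their examples show that the obvious candidates fail: Jeffreys' prior need not be weakly informative for the binomial, and diffuse priors are not weakly informative for logistic regression.

We address both questions by seeking a member of a class of priors that is weakly informative relative to the whole class. Section 2 gives the definition. Section 3 contains the main results, Theorem 1 for finite samples and Theorems 2 and 3 for large samples. Section 4 treats exponential families and logistic regression, and Section 5 adds a guarantee for credible regions. Proofs are in the Appendix.

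We begin with notation. Let $T$ be a minimal sufficient statistic, with distribution $P_\theta$ and jointly measurable density $f_\theta(t)$ with respect to a $\sigma$-finite measure $\nu$. All priors are proper. A prior $\Pi$ gives the prior predictive distribution $M_\Pi$, with density $m_\Pi=\int f_\theta\,\Pi(d\theta)$. The check for prior-data conflict of Evans and Moshonov (2006) uses the $P$-value

$$
p_\Pi(t)=M_\Pi\bigl(m_\Pi(T)\le m_\Pi(t)\bigr). \tag{1}
$$

For a prior $\Pi_i$ we write $M_i$, $m_i$ and $p_i$. In discrete models $\nu$ is counting measure. The invariant check used by Evans and Jang (2011b) in continuous models is (1) for a particular $\nu$ that does not depend on the prior, so it is included. If the check conditions on an ancillary, $P_\theta$ denotes the conditional distribution. We write $\|M_1-M_2\|=\sup_A|M_1(A)-M_2(A)|$.

## 2. Comparing a Prior with a Class of Priors

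Evans and Moshonov (2006) used the absence of conflict as a partial characterization of noninformativity. Nott et al. (2020) observed that the limit of their divergence-based check gives a heuristic justification for Jeffreys' prior. Nott et al. (2018) and Chakraborty, Nott and Evans (2023) search numerically, within parametric families, for priors that are weakly informative relative to one base prior. These works do not establish that a least informative prior exists.

We say that $\Pi_2$ is *weakly informative relative to $\Pi_1$ at level $\gamma$* if

$$
M_1(p_2\le\gamma)\le\gamma, \tag{2}
$$

and *uniformly* so if (2) holds for every $\gamma$. Evans and Jang replace $\gamma$ in (2) by the $\gamma$-quantile of $p_1$ under $M_1$, which is $\gamma$ when $p_1$ has a continuous distribution. We keep the cutoff fixed because $\Pi_1$ will vary. A bound valid for all $\gamma$ holds at their cutoffs too.

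**Definition 1.** A member of a class $\mathcal C$ of priors is *least informative in $\mathcal C$ at level $\gamma$* if it is weakly informative at that level relative to every member of $\mathcal C$. When $\mathcal C$ contains all priors, we call it *noninformative at level $\gamma$*.

So $\Pi_0$ is noninformative at level $\gamma$ exactly when $P_\theta(p_0\le\gamma)\le\gamma$ for every $\theta$. In other words, there is no true value under which the prior is rejected at more than the nominal rate.

If $\mathcal C$ consists of the priors compatible with an elicitation, Definition 1 is a criterion for choosing a weakly informative prior. The criterion has an optimality property. Suppose $\Pi_0$ is least informative at level $\gamma$ and $M_0(p_0\le\gamma)=\gamma$. By the Neyman–Pearson lemma, $\{p_0>\gamma\}$ then has the smallest $\nu$-measure among sets with probability at least $1-\gamma$ under every $M_\Pi$, $\Pi\in\mathcal C$.

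To treat all levels together, define the *excess conflict*

$$
\delta(\Pi_2,\Pi_1)=\sup_{0\le\gamma\le1}\{M_1(p_2\le\gamma)-\gamma\}.
$$

It is nonnegative, and is zero exactly when $\Pi_2$ is uniformly weakly informative relative to $\Pi_1$.

**Lemma 1.** (i) *We have $\delta(\Pi_2,\Pi_1)=\sup_{x\ge0}\{M_1(m_2\le x)-M_2(m_2\le x)\}$.*

(ii) *If $d=\delta(\Pi_2,\Pi_1)+\delta(\Pi_1,\Pi_2)$ and $0<s<u$, then*

$$
\|M_1-M_2\|\le M_2(m_2\notin[s,u])+(du/s)^{1/2}.
$$

In particular, two priors that are least informative in $\mathcal C$ at all levels have the same prior predictive distribution.

## 3. Deriving Least Informative Priors

### 3.1 Finite Samples

Call a class $\mathcal C$ *compact* if $\{m_\Pi:\Pi\in\mathcal C\}$ is a nonempty compact subset of $L^1(\nu)$, and call a model compact if the class of all priors is. By Skorokhod's representation, a weakly compact class on a Polish space $\Theta$ is compact whenever $\theta\mapsto f_\theta$ is continuous in $L^1(\nu)$. Every model on a finite sample space is compact once its limit points are included. Some condition of this kind is needed: for an unrestricted normal mean, $P_\theta(p_\Pi\le\gamma)\to1$ as $|\theta|\to\infty$, for every $\Pi$ and $\gamma>0$.

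**Theorem 1.** *Let $g:(0,1)\to(0,1]$ be nondecreasing, and put*

$$
J(g)=\int_{\{\gamma:\,g(\gamma)<1\}}\frac{d\gamma}{g(\gamma)}.
$$

(i) *If $J(g)\le1$, then in every model each compact convex class $\mathcal C$ contains a prior $\Pi_0$ such that*

$$
M_\Pi(p_0\le\gamma)\le g(\gamma)\qquad\text{for all }\Pi\in\mathcal C\text{ and all }\gamma\in(0,1). \tag{3}
$$

(ii) *If $J(g)>1$, then there is a one-parameter exponential family on a finite set for which no prior satisfies (3), where $\mathcal C$ is the compact class of all priors on the extended natural parameter space $[-\infty,\infty]$.*

Evaluating $J$ for the largest $g$ that obeys each of the following bounds gives some concrete cases.

**Corollary 1.** *For each bound below, every compact convex class contains a prior $\Pi_0$ for which $\sup_{\Pi\in\mathcal C}M_\Pi(p_0\le\gamma)$ is at most that bound.*

| Levels | Bound |
|---|---|
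| one prescribed level | $\gamma$ |
| two prescribed levels $\gamma_1<\gamma_2$ | $(2-\gamma_1/\gamma_2)\,\gamma$ |
| all levels in $[\gamma_1,\gamma_2]$ | $\{1+\log(\gamma_2/\gamma_1)\}\,\gamma$ |
| all levels | $\sqrt{2\gamma}$ |
| all levels | $\gamma+1/e$ |

*None of the constants can be reduced, provided that in the second and third rows the bound at $\gamma_2$ is less than 1.*

Thus a least informative prior exists at any one level, but need not exist at two. For the levels $0.01$ and $0.05$, the best factor that can be guaranteed is exactly $1.8$. No constant factor can be guaranteed at all levels.

The first row is closely related to the existence of least favorable distributions for testing a composite hypothesis against $\nu$ (Lehmann, 1952). Huber and Strassen (1973) showed that one least favorable distribution serves for all levels when the hypothesis is defined by a 2-alternating capacity. Theorem 1 determines what remains possible without that structure. Its proof adapts the fixed-point argument for the minimax inequality of Fan (1972). The condition $J(g)\le1$ says that $1_{\{g<1\}}/g$ is a calibrator in the sense of Vovk and Wang (2021).

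### 3.2 Large Samples

Now let the model depend on a sample size $n$, shown by a subscript, and let $\Theta$ be open in $\mathbb R^k$. We call a sequence $\Pi_n$ *asymptotically noninformative* if

$$
\sup_{\theta\in\Theta}\ \sup_{0\le\gamma\le1}\{P_{n,\theta}(p_{\Pi_n}\le\gamma)-\gamma\}\to0.
$$

Equivalently, $\sup_\Pi\delta_n(\Pi_n,\Pi)\to0$. We use three conditions, which are verified for standard models in Section 4.

**(A1)** There are constants $c_n>0$, a continuous function $v>0$, a continuous positive definite matrix function $I$, measurable functions $Z_n(\theta,t)$, and a positive random variable $\xi$ whose law is free of $\theta$, with the following property. Let $\theta_n\to\theta\in\Theta$, and write $Z_n=Z_n(\theta_n,T)$ and $I=I(\theta)$. Then under $P_{n,\theta_n}$, for each $u\in\mathbb R^k$,

$$
\log\frac{f_{n,\theta_n+u/\sqrt n}(T)}{f_{n,\theta_n}(T)}=u'IZ_n-\tfrac12u'Iu+o_P(1).
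$$

Further, with $\xi_n=c_nv(\theta)f_{n,\theta_n}(T)\exp(Z_n'IZ_n/2)$, the pair $(Z_n,\xi_n)$ converges in distribution to $(Z,\xi)$, where $Z\sim N_k(0,I^{-1})$ is independent of $\xi$. Finally, $v(\det I)^{1/2}$ is integrable over $\Theta$.

Moving a constant between $c_n$ and $v$, we may suppose that

$$
\pi_*(\theta)=v(\theta)\{\det I(\theta)\}^{1/2} \tag{4}
$$

is the density of a prior $\Pi_*$. Put $V_n=c_n(n/2\pi)^{k/2}$.

**(A2)** There are estimators $\hat\theta_n$, with values in $\Theta\cup\{\infty\}$, such that $\sqrt n(\hat\theta_n-\theta_n)=O_P(1)$ under $P_{n,\theta_n}$ whenever $\theta_n\to\theta\in\Theta$. If instead $\theta_n$ eventually leaves every compact subset of $\Theta$, then $P_{n,\theta_n}(\hat\theta_n\in K)\to0$ for every compact $K\subset\Theta$.

**(A3)** For every $\tau>0$ there are a compact $K\subset\Theta$ and sets $A_n$ such that, for large $n$, $\nu_n(A_n)\le\tau V_n$ and $P_{n,\theta}(A_n)\ge1-\tau$ for all $\theta\notin K$.

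Condition (A1) combines local asymptotic normality with a local limit theorem. The quantity $c_nv(\theta)$ measures the volume over which $P_{n,\theta}$ is spread, and $V_n$ does the same for the whole model. Condition (A3) says that extreme parameter values account for little of this volume.

**Theorem 2.** *Under (A1)–(A3), asymptotically noninformative sequences of priors exist, and every such sequence converges weakly to $\Pi_*$.*

So the requirement of weak informativity relative to all priors singles out one prior in the limit. It is Jeffreys' prior only when $v$ is constant. In the examples, $\log v$ is the limiting entropy of $T$ up to an additive term free of $\theta$. Hence (4) has the form of the entropic priors that Caticha and Preuss (2004) obtained from a maximum entropy argument.

Dependence on $n$ cannot always be avoided. For a normal mean restricted to $(-1,1)$, $\Pi_*$ is uniform. Its predictive density is strictly decreasing in $|\bar x|$, so its $P$-value converges to $1-|\theta|$, and it is not itself asymptotically noninformative. The proof of Theorem 2 repairs this with a small oscillation on the scale $n^{-1/2}$. It also adds a little mass near the boundary, a device used for a different purpose by Xie and Barron (2000).

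### 3.3 Comparing Fixed Priors

When $\xi$ has a continuous distribution, as in curved exponential families, the comparison of two fixed priors has an explicit limit. We call $\Pi_2$ *asymptotically uniformly weakly informative* relative to $\Pi_1$ if $\delta_n(\Pi_2,\Pi_1)\to0$.

**Theorem 3.** *Assume (A1) and (A2), with $\xi$ continuously distributed. Let $\Pi_2$ have density $h\pi_*$, with $h$ positive and continuous, and let $\Pi_1$ be any prior. Let $G_i$ be the distribution function of $h(\theta)\xi$ when $\theta\sim\Pi_i$ independently of $\xi$. Then*

$$
\limsup_n\delta_n(\Pi_2,\Pi_1)\le\sup_x\{G_1(x)-G_2(x)\}.
$$

*If $\Pi_1$ has a density, the limit exists and equality holds. If both $\delta_n(\Pi_2,\Pi_1)$ and $\delta_n(\Pi_1,\Pi_2)$ tend to 0, then $\Pi_1=\Pi_2$.*

Evans and Jang (2011a) treat models in which (1) converges to a tail probability of the prior. In Theorem 3 the factor $\xi$ keeps the limit random.

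**Corollary 2.** *Assume (A1) and (A2), with $\xi$ continuously distributed.*

(i) *The prior $\Pi_*$ is asymptotically uniformly weakly informative relative to every prior. No other prior is asymptotically uniformly weakly informative relative to $\Pi_*$.*

(ii) *Let $\Pi_1$ have a continuous density $\pi_1$, and let $0<\varepsilon<1$. Exactly one member of $\{(1-\varepsilon)\Pi_1+\varepsilon Q:Q\text{ a prior}\}$ is asymptotically uniformly weakly informative relative to every member. Its density is*

$$
\max\{(1-\varepsilon)\pi_1,\ c\,\pi_*\}, \tag{5}
$$

*where $c>0$ makes the integral 1.*

(iii) *Let $\Pi^{(j)}$ have positive continuous densities, with $\Pi^{(j)}(K)\to0$ for every compact $K\subset\Theta$. Then $\lim_j\lim_n\delta_n(\Pi^{(j)},\Pi_1)=1$ for every $\Pi_1$ with a density.*

Part (ii) says how to weaken an elicited prior while keeping a fraction $1-\varepsilon$ of it. The form (5) is that of Huber's (1965) least favorable density, taken here relative to $\Pi_*$. Part (iii) says that increasingly diffuse priors approach the largest possible excess conflict.

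## 4. Applications

### 4.1 Noninformative Priors for Exponential Families

Let $T$ be the sum of $n$ independent vectors from an exponential family on $\mathbb Z^r$, where the differences of the support points generate $\mathbb Z^r$. Suppose the natural parameter $\eta(\theta)$ lies in the interior of the natural parameter space and has a continuous $r\times k$ derivative $D$ of rank $k$. Let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of one vector, and put $\Delta_n=(t-n\mu)/\sqrt n$.

The lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) gives, uniformly in $t$,

$$
f_{n,\theta}(t)=(2\pi n)^{-r/2}(\det\Sigma)^{-1/2}\{\exp(-\Delta_n'\Sigma^{-1}\Delta_n/2)+o(1)\}. \tag{6}
$$

Its proof by Fourier inversion is uniform over compact sets of $\theta$. On such a set, third moments and $\Sigma^{-1}$ are bounded, and the modulus of the characteristic function is bounded away from 1 outside any neighborhood of 0 in $[-\pi,\pi]^r$.

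Taylor expansion of the cumulant function gives the expansion in (A1), with $I=D'\Sigma D$ and $Z_n=I^{-1}D'\Delta_n$. By the central limit theorem, $\Delta_n'\Sigma^{-1}\Delta_n-Z_n'IZ_n$ is asymptotically $\chi^2_{r-k}$ and independent of $Z_n$. So, provided the last expression below is integrable, (A1) holds with

$$
c_n\propto n^{r/2},\qquad \xi=\exp(-\chi^2_{r-k}/2),\qquad \pi_*\propto(\det I\,\det\Sigma)^{1/2}. \tag{7}
$$

The same argument applies to Lebesgue densities satisfying (6), such as normal location models.

Suppose also that $\Theta$ is bounded, with boundary of measure zero, and that $\eta$ extends injectively, with the same properties, to a neighborhood of $\overline\Theta$. Then $\mu$ is bi-Lipschitz on $\overline\Theta$, so (A2) holds for the minimizer of $|T/n-\mu(\theta)|$ over $\overline\Theta$, with boundary values recorded as $\infty$. For (A3), a thin neighborhood of the boundary is covered by an arbitrarily small multiple of $n^{k/2}$ cubes of side $n^{-1/2}$. By Chebyshev's inequality, one ball of radius $O(\sqrt n)$ contains $T$ with probability at least $1-\tau$ throughout each cube. The union of these balls serves as $A_n$.

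When $r=k$, (7) is proportional to $|\det(d\mu/d\theta)|$, so $\Pi_*$ is uniform in the mean parameter. For the binomial this is the prior of Bayes, whose own argument concerned the predictive distribution (Stigler, 1982). It agrees with the finding of Evans and Jang (2011b) that the uniform prior is weakly informative in their binomial example while Jeffreys' prior is not. When $r>k$, $\xi$ is continuously distributed and Corollary 2 applies.

### 4.2 Noninformative Priors for Logistic Regression

Let $x_1,\dots,x_q$ be nonzero vectors spanning $\mathbb R^k$, and fix positive integers $n_1,\dots,n_q$. We observe independent $y_i\sim\operatorname{Binomial}(nn_i,s_i(\beta))$, where $s_i(\beta)=1/(1+e^{-x_i'\beta})$ and $\beta\in\mathbb R^k$. Put $w_i=s_i(1-s_i)$.

The additive group generated by the $x_i$ is free abelian of some rank $r$, with $k\le r\le q$. Let $z_i\in\mathbb Z^r$ be the coordinates of $x_i$ in a basis of this group. Then $T=\sum y_iz_i$ is equivalent to $\sum y_ix_i$, and so is minimal sufficient.

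**Theorem 4.** *For every design, logistic regression satisfies (A1)–(A3) on $\Theta=\mathbb R^k$, with*

$$
\pi_*(\beta)\propto\Bigl\{\det\Bigl(\sum_in_iw_ix_ix_i'\Bigr)\det\Bigl(\sum_in_iw_iz_iz_i'\Bigr)\Bigr\}^{1/2}. \tag{8}
$$

*Hence asymptotically noninformative sequences exist, and all converge to the proper prior (8). If $r>k$, then (8) is asymptotically uniformly weakly informative relative to every prior, and is the only prior with this property.*

For a rational design, $r=k$ and (8) is proportional to the square of Jeffreys' density. For a generic design, $r=q$ and (8) is Jeffreys' density multiplied by $\prod_iw_i^{1/2}$. The arithmetic of the design enters because it determines the minimal sufficient statistic on which the check is based.

Consider the bioassay of Racine et al. (1986) studied by Evans and Jang. It has an intercept, equal group sizes, and standardized logarithms $d_1,\dots,d_4$ of the doses $0.422$, $0.744$, $0.948$ and $2.069$. Each of $422$, $744$, $948$ and $2069$ has a prime factor dividing none of the others, so $r=q=4$. Therefore

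$$
\pi_*(\beta_0,\beta_1)\propto\Bigl\{w_1w_2w_3w_4\sum_{i<j}w_iw_j(d_i-d_j)^2\Bigr\}^{1/2}.
$$

No normal or Cauchy prior is asymptotically uniformly weakly informative relative to this one, and neither is Jeffreys' prior. Corollary 2(iii) gives the large-sample form of the observation that large scales destroy weak informativity here.

As an informal comparison, expanding $\log\pi_*$ to second order at 0 gives a normal density with standard deviations of about $0.8$ and $1.8$. Evans and Jang, varying one scale at a time with five animals per dose, found the largest reductions in conflict near $0.875$ and $2.26$.

## 5. Refinements Based Upon Coverage

A weakly informative prior is meant to be a conservative input, so we may also want its credible regions to be reliable. Put

$$
S_\Pi(\theta,t)=\Pi\bigl(\{\theta':f_{\theta'}(t)\le f_\theta(t)\}\mid t\bigr).
$$

Then $C_{\Pi,\gamma}(t)=\{\theta:S_\Pi(\theta,t)>\gamma\}$ is a relative belief region (Evans, 2015), with posterior content at least $1-\gamma$. One prior can control both conflict and coverage, at the cost of a factor 2.

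**Theorem 5.** *Let $\Theta$ be Polish, and for each $t$ let $f_\theta(t)$ be positive, bounded and continuous in $\theta$. Let $\mathcal C$ be nonempty, convex and weakly compact. Let $g$ be as in Theorem 1(i) and right-continuous. Then there is $\Pi_0\in\mathcal C$ such that, under the joint law of $(\theta,T)$ given by any prior in $\mathcal C$,*

$$
\Pr\{p_0(T)\le\gamma\}+\Pr\{\theta\notin C_{\Pi_0,\gamma}(T)\}\le2g(\gamma)\qquad\text{for all }\gamma\in(0,1).
$$

Fixed points were used to obtain coverage by Müller and Norets (2016) for finite $\Theta$, and by Duanmu, Roy and Smith (2023) for compact $\Theta$. They obtain nominal coverage at one level, for randomized regions that vary continuously with the prior. Theorem 5 gives a weaker bound at each level, but it holds at all levels and for unmodified regions.

## 6. Conclusions

Weak informativity does lead to a definition of a noninformative prior. In compact models the definition can be met at any chosen level, and the integral $J$ determines exactly what can be guaranteed across levels. In regular models it can be met at all levels in the limit, and it then forces the prior (4).

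There are some limitations. The priors in Theorems 1 and 5 come from a fixed-point theorem, and we give no algorithm for them. The error in Theorem 2 is additive, so it says little about very small levels. Finally, like weak informativity itself, $\Pi_*$ depends on the check through the support measure $\nu$.

## Appendix

**Proof of Lemma 1.** Let $F(x)=M_2(m_2\le x)$, so that $p_2=F(m_2)$. Since $\{m_2\le x\}\subset\{p_2\le F(x)\}$, the supremum in (i) is at most $\delta(\Pi_2,\Pi_1)$. Conversely, $\{x\ge0:F(x)\le\gamma\}$ is an interval containing 0, so

$$
M_1(p_2\le\gamma)=\sup\{M_1(m_2\le x):F(x)\le\gamma\}.
$$

This gives the reverse inequality.

For (ii), let $\psi(x)=\min(x/u,1)$. Averaging the bound in (i) over $x\in(0,u)$ gives $\int\psi(m_2)(m_2-m_1)\,d\nu\le\delta(\Pi_2,\Pi_1)$. Interchanging the indices and adding, we get

$$
\int\{\psi(m_2)-\psi(m_1)\}(m_2-m_1)\,d\nu\le d.
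$$

The integrand is nonnegative, and equals $(m_2-m_1)^2/u$ on $B=\{m_1<m_2,\ s\le m_2\le u\}$. Since $\nu(B)\le1/s$, the Cauchy–Schwarz inequality gives $\int_B(m_2-m_1)\,d\nu\le(du/s)^{1/2}$. Now use $\|M_1-M_2\|=\int(m_2-m_1)_+\,d\nu$. ∎

**Proof of Theorem 1.** (i) Put $\phi=1_{\{g<1\}}/g$ on $(0,1)$, with $\phi(0)=\phi(0+)\in[0,\infty]$ and $\phi(1)=0$. Then $\phi$ is nonincreasing and $\int_0^1\phi\le1$.

Let $\mathcal M=\{m_\Pi:\Pi\in\mathcal C\}$. For $m,q\in\mathcal M$, write $M,Q$ for the corresponding measures and $p_m$ for the $P$-value (1). Adjoin an independent variable $U$, uniform on $(0,1)$, and put

$$
\tilde p_m(t)=M(m<m(t))+U\,M(m=m(t)).
$$

Then $\tilde p_m\le p_m$, and $\tilde p_m(T)$ is uniform under $M$. Define

$$
A(m,q)=E_Q\,\phi(p_m),\qquad B(m,q)=E_Q\,\phi(\tilde p_m).
$$

The function $B$ is affine in $q$, and $B(m,m)\le1$. We claim that

$$
m_j\to m\text{ in }L^1(\nu)\quad\Longrightarrow\quad\liminf_jB(m_j,q)\ge A(m,q). \tag{A.1}
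$$

Pass to a subsequence that attains the lower limit and along which $m_j\to m$ almost everywhere. Since $p_{m_j}(t)\le M(m_j\le m_j(t))+\|M_j-M\|$, the reverse Fatou lemma gives

$$
\limsup_jp_{m_j}(t)\le p_m(t)\quad\text{for almost every }t. \tag{A.2}
$$

For $s>0$, the set $H=\{\phi>s\}$ is empty, or is $[0,\gamma)$ or $[0,\gamma]$ with $\gamma>0$. By integration over $s$ and Fatou's lemma, (A.1) follows once we show that $Q(p_m\in H,\ \tilde p_{m_j}\notin H)\to0$.

The part of this event where $p_m<\gamma$ is handled by (A.2). If $H=[0,\gamma]$, there remains the event $E_j=\{p_m=\gamma,\ \tilde p_{m_j}>\gamma\}$. As $\tilde p_{m_j}$ is uniform under $M_j$, for every $\varepsilon>0$ we have

$$
M(E_j)\le M(p_m=\gamma,\ \tilde p_{m_j}>\gamma+\varepsilon)+\varepsilon+\|M_j-M\|.
$$

So $M(E_j)\to0$, by (A.2). On $E_j$ we have $m>0$, because $p_m>0$, and $Q$ is absolutely continuous with respect to $M$ on $\{m>0\}$. Hence $Q(E_j)\to0$, which proves (A.1).

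Suppose now that for every $m\in\mathcal M$ there is $q\in\mathcal M$ with $A(m,q)>1$. By (A.1), $B(\cdot,q)>1$ on a neighborhood of $m$. Compactness gives an open cover $O_1,\dots,O_N$ of $\mathcal M$ and points $q_i\in\mathcal M$ with $B(\cdot,q_i)>1$ on $O_i$. Let $\rho_1,\dots,\rho_N$ be a continuous partition of unity subordinate to this cover.

By Brouwer's theorem, the map $m\mapsto\sum_i\rho_i(m)q_i$ has a fixed point $m$ in the convex hull of the $q_i$. Then

$$
B(m,m)=\sum_{i:\,\rho_i(m)>0}\rho_i(m)B(m,q_i)>1,
$$

a contradiction. So some $m_0\in\mathcal M$ has $A(m_0,q)\le1$ for all $q\in\mathcal M$. When $g(\gamma)<1$, Markov's inequality gives $Q(p_{m_0}\le\gamma)\le1/\phi(\gamma)=g(\gamma)$. When $g(\gamma)=1$, there is nothing to prove.

(ii) Since $J(g)>1$, some lower Riemann sum exceeds 1. So we can choose $0=\gamma_0<\gamma_1<\dots<\gamma_l<1$ and $a_1\le\dots\le a_l<1$ such that $a_j>g(\gamma_j)$ and

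$$
\sum_{j=1}^l\frac{\gamma_j-\gamma_{j-1}}{a_j}>1. \tag{A.3}
$$

Let $L$ be a large integer, let $N_j=L^{l-j+1}$, and let $0<\zeta\le1/2$. The sample space consists of the following points, with weights $b(t)$:

- the points $0$ and $l+1$, with $b(t)=e^{-Lt^2}$;
- the points $j=1,\dots,l$, with $b(j)=(1-a_j)e^{-Lj^2}$;
- for $j=1,\dots,l$, the points of $B_j=\{j+\zeta i/N_j:1\le i\le N_j\}$, each with weight $a_je^{-Lj^2}/N_j$.

Take $f_\theta(t)\propto b(t)e^{\theta t}$, so that $t$ is minimal sufficient. The values $\theta=\pm\infty$ give point masses at the two ends.

If we regard the points as labeled, the family is also defined for $\zeta=0$, and it is continuous in $(\theta,\zeta)$ on the compact set $[-\infty,\infty]\times[0,1/2]$. Given $L$, choose $\zeta>0$ so that every $P_\theta$ is within total variation distance $1/N_1$ of its version for $\zeta=0$.

That version is a mixture of the two end masses and of $l$ fixed distributions. The $j$th of these puts mass $1-a_j$ on $j$ and spreads mass $a_j$ uniformly over $B_j$. Hence for any prior there are $w_j\ge0$ with $\sum_jw_j\le1$ such that, writing $S_j=\sum_{i\le j}w_ia_i$,

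$$
M(B_1\cup\dots\cup B_j)\le S_j+1/L,\qquad m\le2/N_j\ \text{ on }B_j.
$$

At most $(2l+1)N_j/L$ points lie outside $B_1\cup\dots\cup B_j$. Therefore

$$
p(t)\le S_j+(4l+3)/L\qquad\text{for }t\in B_j.
$$

When $\theta=2Lj$, the mixture weights are proportional to $e^{-L(i-j)^2}$, $i=0,\dots,l+1$. So $P_\theta(B_j)\to a_j>g(\gamma_j)$ as $L\to\infty$. For large $L$, a prior satisfying (3) must therefore have $S_j>\gamma_j-(4l+3)/L$ for every $j$. Put $1/a_{l+1}=0$. Summation by parts gives

$$
1\ge\sum_jw_j=\sum_jS_j\Bigl(\frac1{a_j}-\frac1{a_{j+1}}\Bigr)\ge\sum_j\frac{\gamma_j-\gamma_{j-1}}{a_j}-\frac{4l+3}{La_1}.
$$

This contradicts (A.3) once $L$ is large, and the required size of $L$ does not depend on the prior. ∎

For Theorems 2 and 3 we need a Laplace approximation that allows the prior to oscillate. Fix a unit vector $e\in\mathbb R^k$ and put $\sigma^2(\theta)=e'I(\theta)^{-1}e$.

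**Lemma A.1.** *Assume (A1) and (A2). Let $h\pi_*$ be a probability density with $h$ positive and continuous, let $b$ be continuous with $|b|\le1/2$, and let $\omega>0$. Put*

$$
\pi_n(\theta)=h(\theta)\pi_*(\theta)\{1+b(\theta)\cos(\omega\sqrt n\,e'\theta)\},\qquad m_n=\int f_{n,\theta}\,\pi_n(\theta)\,d\theta.
$$

*For $\theta_n\to\theta\in\Theta$, put $\alpha_n=\omega\sqrt n\,e'\theta_n$ and*

$$
Y_n=h(\theta)\,\xi_n\bigl[1+b(\theta)\exp\{-\omega^2\sigma^2(\theta)/2\}\cos(\alpha_n+\omega e'Z_n)\bigr].
$$

(i) *Under $P_{n,\theta_n}$, we have $V_nm_n(T)\ge Y_n-o_P(1)$.*

(ii) *If $\theta$ has density $h\pi_*$, $\theta_n=\theta$ and $T\sim P_{n,\theta}$ given $\theta$, then $V_nm_n(T)-Y_n\to0$ in probability.*

*Proof.* Let $L_n(u)$ be the likelihood ratio in (A1), and put $\bar L_n(u)=\exp(u'IZ_n-u'Iu/2)$. For fixed $u$, the variables $L_n(u)$ have mean at most 1 and converge in distribution to a variable of mean 1. So they are uniformly integrable. Hence, for every $C$,

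$$
E\bigl[\,|L_n(u)-\bar L_n(u)|\,;\ |Z_n|\le C\bigr]\to0,
$$

and these expectations are bounded over $|u|\le R$. Since $Z_n$ is tight, $\int_{|u|\le R}|L_n-\bar L_n|\,du\to0$ in probability.

Let $m_n^R$ be the part of $m_n$ coming from the ball of radius $R/\sqrt n$ about $\theta_n$. As $c_nf_{n,\theta_n}(T)$ is tight and $h$, $\pi_*$, $b$ are continuous,

$$
V_nm_n^R=\frac{c_nf_{n,\theta_n}(T)\,h(\theta)\pi_*(\theta)}{(2\pi)^{k/2}}\int_{|u|\le R}\bar L_n(u)\{1+b(\theta)\cos(\alpha_n+\omega e'u)\}\,du+o_P(1).
$$

With $R=\infty$, evaluation of the Gaussian integral shows that the first term is $Y_n$. By tightness, $V_nm_n^R-Y_n\to0$ in probability as $n\to\infty$ and then $R\to\infty$. Since $m_n\ge m_n^R$, this proves (i).

By dominated convergence, the same iterated limit holds under the joint law in (ii), and $Y_n$ is tight under that law. It remains to show that $m_n^R/m_n\to1$ in the same sense. For this we may draw $\theta$ from the normalized $\pi_n$, whose ratio to $h\pi_*$ lies in $[1/3,3]$.

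Let $\theta^\circ$ be a further draw from the posterior given $T$. The pairs $(\theta,T)$ and $(\theta^\circ,T)$ have the same law, so

$$
E(1-m_n^R/m_n)=\Pr(\sqrt n\,|\theta^\circ-\theta|>R)\le2\Pr(\sqrt n\,|\hat\theta_n-\theta|>R/2).
$$

By (A2) and dominated convergence, the right side tends to 0 as $n\to\infty$ and then $R\to\infty$. ∎

We record two further facts. First, let $\psi$ be continuous with compact support in $\Theta$, and set $\psi(\infty)=0$. Arguing along subsequences, (A2) gives

$$
\sup_\theta|E_{n,\theta}\,\psi(\hat\theta_n)-\psi(\theta)|\to0. \tag{A.4}
$$

Second, let $F_n$ be nondecreasing functions with values in $[0,1]$, and let $G$ be a continuous distribution function. If $\limsup_nF_n(x)\le G(x)+\varepsilon$ for each $x$, then $\limsup_n\sup_x(F_n-G)\le\varepsilon$. The corresponding statement holds for lower bounds. Both follow by considering a finite grid of quantiles of $G$.

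**Proof of Theorem 2.** Fix $0<\varepsilon<1/2$, and choose $x_0>0$ with $\Pr(2\xi>x_0)\le\varepsilon$. Take $K$ and $A_n$ from (A3), with $\tau=\min\{\varepsilon,\varepsilon^2/(2x_0)\}$. Enlarge $K$ so that its interior contains a compact set $K_0$ whose interior $K_0^\circ$ has $\Pi_*(K_0^\circ)\ge1-\varepsilon$.

*Step 1: parameters in $K$.* Choose $\omega$ so large that, for all $\theta\in K$, the $N(0,\omega^2\sigma^2(\theta))$ distribution reduced modulo $2\pi$ is within $\varepsilon$ of uniform in total variation. Put $b=\min\{1/2,\ a\exp(\omega^2\sigma^2/2)\}$, with $a>0$ so small that the second term is the minimum on $K$. Define $\pi_n$, $m_n$ and $Y_n$ by Lemma A.1 with $h=1$. By the Riemann–Lebesgue lemma,

$$
\int\psi\,\pi_n\,d\theta\to\int\psi\,d\Pi_*\quad\text{for every bounded measurable }\psi. \tag{A.5}
$$

Let $G$ be the distribution function of $\xi(1+a\cos U)$, where $U$ is uniform on $(0,2\pi)$ and independent of $\xi$. Then $G$ is continuous and $G(x_0)\ge1-\varepsilon$.

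Let $\theta_n\to\theta\in K$. Along any subsequence on which $\alpha_n\to\alpha$ modulo $2\pi$, the variable $Y_n$ converges in distribution to $\xi\{1+a\cos(\alpha+\omega e'Z)\}$. This has a continuous distribution function, which is within $\varepsilon$ of $G$. Thus

$$
\limsup_n|P_{n,\theta_n}(Y_n\le x)-G(x)|\le\varepsilon\quad\text{for every }x. \tag{A.6}
$$

*Step 2: parameters outside $K$.* Fix a large $n$ and put $\kappa=x_0/V_n$. Consider the finite measures $\Lambda$ on $\Theta\setminus K$ for which $\lambda=\int f_{n,\theta}\,\Lambda(d\theta)$ satisfies

$$
\int_{A_n}\min(\lambda,2\kappa)\,d\nu_n\ge\varepsilon\,\Lambda(\Theta). \tag{A.7}
$$

The zero measure is one of them, and each has total mass at most $2\kappa\nu_n(A_n)/\varepsilon\le\varepsilon$. Any chain of such measures contains an increasing sequence whose masses approach the supremum over the chain. The limit of this sequence bounds the chain, and satisfies (A.7) by monotone convergence. By Zorn's lemma there is a maximal such measure $\Lambda_n$, with mixture density $\lambda_n$.

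Put $E=A_n\cap\{\lambda_n\le\kappa\}$. Adding mass $s$ at a point $\theta\notin K$ increases the left side of (A.7) by at least $\int_E\min(sf_{n,\theta},\kappa)\,d\nu_n$. If $P_{n,\theta}(E)>\varepsilon$, this exceeds $s\varepsilon$ for small $s$, contradicting maximality. Together with (A3), this gives

$$
P_{n,\theta}(V_n\lambda_n\le x_0)\le2\varepsilon\quad\text{for all }\theta\notin K. \tag{A.8}
$$

*Step 3: existence.* Let $\Pi_n^\varepsilon$ be the prior proportional to $\pi_n(\theta)\,d\theta+\Lambda_n$, with predictive distribution $M_n^\varepsilon$. Its predictive density is a constant multiple of $W_n=V_n(m_n+\lambda_n)$. We show that, for each $x$,

$$
\limsup_n\sup_\theta P_{n,\theta}(W_n\le x)\le G(x)+2\varepsilon, \tag{A.9}
$$

$$
\liminf_nM_n^\varepsilon(W_n\le x)\ge G(x)-3\varepsilon. \tag{A.10}
$$

For the supremum over $K$, (A.9) follows from compactness, Lemma A.1(i), (A.6) and the continuity of $G$. For $\theta\notin K$, it follows from (A.8) when $x\le x_0$, and from $G(x)\ge1-\varepsilon$ when $x>x_0$.

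For (A.10), we check that $\lambda_n$ is negligible when $\theta\in K_0^\circ$. Since $K_0$ lies in the interior of $K$, (A2) gives

$$
\int_{\{\hat\theta_n\in K_0\}}\lambda_n\,d\nu_n\le\varepsilon\sup_{\theta\notin K}P_{n,\theta}(\hat\theta_n\in K_0)\to0.
$$

So $(\lambda_n/m_n)1\{\hat\theta_n\in K_0\}$ tends to 0 in mean under the measure $\pi_n(\theta)\,d\theta\,P_{n,\theta}(dt)$. Also $P_{n,\theta}(\hat\theta_n\in K_0)\to1$ for $\theta\in K_0^\circ$. By Lemma A.1(ii) and the tightness of $Y_n$, it follows that $W_n-Y_n\to0$ in this measure on $\{\theta\in K_0^\circ\}$.

Now (A.5), (A.6) and dominated convergence give

$$
\liminf_n\int_{K_0^\circ}P_{n,\theta}(W_n\le x)\,\pi_n(\theta)\,d\theta\ge(1-\varepsilon)\{G(x)-\varepsilon\}_+.
$$

The normalizing constant of $\Pi_n^\varepsilon$ is at most $1+\varepsilon+o(1)$, so (A.10) follows.

As noted before the proof, (A.9) and (A.10) hold uniformly in $x$. By Lemma 1(i),

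$$
\limsup_n\sup_\Pi\delta_n(\Pi_n^\varepsilon,\Pi)\le5\varepsilon. \tag{A.11}
$$

Letting $\varepsilon=\varepsilon_n$ tend to 0 sufficiently slowly gives an asymptotically noninformative sequence.

*Step 4: the limit.* Let $\Pi_n$ be any asymptotically noninformative sequence, with predictive distributions $M_n$. For $R>2$ put $\rho_R=\Pr\{\xi\notin(2/R,R/2)\}$, which does not depend on $\varepsilon$. Since $a\le1/2$, we have $G(1/R)+1-G(R)\le\rho_R$. By (A.9) and (A.10),

$$
\limsup_nM_n^\varepsilon(W_n\notin[1/R,R])\le\rho_R+5\varepsilon.
$$

We also have $\delta_n(\Pi_n,\Pi_n^\varepsilon)\to0$. So (A.11) and Lemma 1(ii), with $u/s=R^2$, give

$$
\limsup_n\|M_n-M_n^\varepsilon\|\le\rho_R+5\varepsilon+R\sqrt{5\varepsilon}.
$$

Let $0\le\psi\le1$ be continuous with compact support. By (A.4), (A.5) and $\Lambda_n(\Theta)\le\varepsilon$,

$$
\limsup_n\Bigl|\int\psi\,d\Pi_n-\int\psi\,d\Pi_*\Bigr|\le\rho_R+6\varepsilon+R\sqrt{5\varepsilon}.
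$$

Let $\varepsilon\to0$ and then $R\to\infty$. Thus $\Pi_n$ converges vaguely to the probability measure $\Pi_*$, and hence weakly. ∎

**Proof of Theorem 3.** Apply Lemma A.1 with $b=0$, so that $m_n=m_{2,n}$ and $Y_n=h(\theta)\xi_n$. Both $G_1$ and $G_2$ are continuous.

Part (ii) of the lemma gives $M_{2,n}(V_nm_n\le x)\to G_2(x)$. Part (i) and the reverse Fatou lemma give $\limsup_nM_{1,n}(V_nm_n\le x)\le G_1(x)$. If $\Pi_1$ has a density, it is absolutely continuous with respect to $\Pi_2$. Part (ii) then holds for $\theta\sim\Pi_1$ as well, and $M_{1,n}(V_nm_n\le x)\to G_1(x)$. These statements are uniform in $x$, so Lemma 1(i) gives the first two assertions.

If both excess conflicts tend to 0, apply Lemma 1(ii) with $s=1/(RV_n)$ and $u=R/V_n$. Letting $n\to\infty$ and then $R\to\infty$ gives $\|M_{1,n}-M_{2,n}\|\to0$. By (A.4), $\Pi_1=\Pi_2$. ∎

**Proof of Corollary 2.** For (i), take $h=1$. Then $G_1=G_2$ for every $\Pi_1$, and both assertions follow from Theorem 3.

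For (ii), let $\Pi_2$ have density (5). It belongs to the class, and $h\ge c$. For any member $\Pi$ and any $y\ge c$,

$$
\Pi_2(h>y)=(1-\varepsilon)\Pi_1(h>y)\le\Pi(h>y).
$$

So $h(\theta)\xi$ is stochastically at least as large under $\Pi$ as under $\Pi_2$, and $\delta_n(\Pi_2,\Pi)\to0$. Uniqueness follows from the last assertion of Theorem 3.

For (iii), let $\Pi_2=\Pi^{(j)}$ have density $h_j\pi_*$. Since $\int_Kh_j\,d\Pi_*\to0$ for every compact $K$, we have $h_j\to0$ in $\Pi_1$-probability. Hence $G_1(x)\to1$ for every $x>0$. On the other hand, $\Pi^{(j)}(h_j\le y)\le y$, so $G_2(x)\le E\min(1,x/\xi)$ for all $j$. This bound tends to 0 with $x$, and so $\sup_x(G_1-G_2)\to1$. ∎

**Proof of Theorem 4.** Let the rows of $D$ be the chosen basis, so that $x_i=D'z_i$. Then $D$ has rank $k$ and the $z_i$ generate $\mathbb Z^r$. We are in the setting of Section 4.1, with

$$
\eta=D\beta,\qquad\Sigma=\sum_in_iw_iz_iz_i',\qquad I=\sum_in_iw_ix_ix_i'.
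$$

Call $B\subset\{1,\dots,q\}$ a *base* if $\{x_i:i\in B\}$ is a basis of $\mathbb R^k$. By the Cauchy–Binet formula, $(\det I)^{1/2}$ is at most a constant times the sum over bases of $\prod_{i\in B}w_i^{1/2}$. Each product is integrable in the coordinates $(x_i'\beta)_{i\in B}$. Since $\Sigma$ is bounded, (8) is integrable, and (A1) holds.

For (A2), the statistic $D'T/n$ has mean $\mu_0(\beta)=\sum n_is_i(\beta)x_i$, and its covariance is $O(1/n)$ uniformly in $\beta$. The map $\mu_0$ is a gradient with positive definite derivative $I$, so it is a diffeomorphism of $\mathbb R^k$ onto an open set. Put $\hat\beta_n=\mu_0^{-1}(D'T/n)$ when this is defined, and $\hat\beta_n=\infty$ otherwise. The first part of (A2) follows because $\mu_0^{-1}$ is locally Lipschitz. If $|\beta_n|\to\infty$ and $K$ is compact, then $\mu_0(\beta_n)$ eventually stays outside a fixed neighborhood of $\mu_0(K)$. This gives the second part.

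For (A3), let $0<\rho<1/4$ and define the compact set

$$
K=\bigcup_{B\text{ a base}}\{\beta:\rho\le s_i(\beta)\le1-\rho\text{ for all }i\in B\}.
$$

Put $N=\lceil\sqrt n\rceil$, and suppose that $1/N<\rho$. The hyperplanes $s_i(\beta)=j/N$, for $1\le i\le q$ and $1\le j<N$, divide $\mathbb R^k$ into closed polyhedral cells. On each cell, every $s_i$ varies by at most $1/N$.

Because the $x_i$ span $\mathbb R^k$, no cell contains a line, so each cell has a vertex. A vertex is determined by $k$ of the equations, whose indices $i$ form a base, and it belongs to at most $2^q$ cells.

If a cell meets the complement of $K$, then at any of its vertices one of these $k$ equations has $j/N\notin[2\rho,1-2\rho]$. There are at most $4\rho N$ such values of $j$. So the number of cells meeting the complement of $K$ is at most

$$
2^q\binom qk\,4k\rho N^k.
$$

On a cell, the mean of $T$ varies by $O(\sqrt n)$ and its covariance is $O(n)$, with constants depending only on the design. By Chebyshev's inequality, some ball containing at most $C_\tau n^{r/2}$ lattice points has probability at least $1-\tau$ for every $\beta$ in the cell.

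Let $A_n$ be the union of these balls over the cells just counted. Then $\nu_n(A_n)\le C_\tau'\rho\,n^{(r+k)/2}$, where $C_\tau'$ does not depend on $\rho$ or $n$. Since $V_n$ is proportional to $n^{(r+k)/2}$, taking $\rho$ small proves (A3). The remaining assertions follow from Theorem 2, (7) and Corollary 2(i). ∎

**Proof of Theorem 5.** The function $\phi$ in the proof of Theorem 1 is now nonincreasing and right-continuous, and hence lower semicontinuous. For $\Pi,Q\in\mathcal C$, put

$$
B(\Pi,Q)=\tfrac12\iint\{\phi(p_\Pi(t))+\phi(S_\Pi(\theta,t))\}\,P_\theta(dt)\,Q(d\theta).
$$

Under the joint law given by $\Pi$, both $p_\Pi$ and $S_\Pi$ are stochastically at least as large as a uniform variable. So $B(\Pi,\Pi)\le1$.

Let $\Pi_j\to\Pi$ weakly. The predictive densities converge pointwise, and so in $L^1(\nu)$ by Scheffé's theorem. Thus (A.2) holds. For each $t$ the posteriors converge weakly, and $S_\Pi(\theta,t)$ is the posterior probability of a closed set that does not depend on $\Pi$. Hence $\limsup_jS_{\Pi_j}(\theta,t)\le S_\Pi(\theta,t)$.

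By Fatou's lemma, $B(\cdot,Q)$ is lower semicontinuous. The partition of unity argument in the proof of Theorem 1, applied on $\mathcal C$ with $A=B$, gives $\Pi_0\in\mathcal C$ with $B(\Pi_0,Q)\le1$ for every $Q\in\mathcal C$. Markov's inequality completes the proof. ∎
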